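# The rate of discount factor elicitation under random and perturbed dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**
An observer who controls the rewards of a Markov decision process, but not its dynamics, can learn an agent's discount factor by watching its optimal policies. We study how many bits each observation can reveal. The process has $n$ states and a fixed number of actions, the agent responds exactly optimally, and its discount factor lies in $[1/n,1-1/n]$. Specially built dynamics allow order $n$ bits per round, and we show that this rate is fragile. If any transition kernel is mixed with an inverse-polynomial amount of a uniformly random kernel, then with high probability no strategy gains more than $O(n^{1/3})$ bits per round. This holds although the rewards are chosen after the perturbation is known. The exponent is exact: for sufficiently small inverse-polynomial noise, we construct a kernel whose perturbation, with probability 0.99, allows $\Omega(n^{1/3})$ bits per round near a prescribed discount factor of at least $1/2$. For a uniformly random kernel, the optimal rate lies with high probability between $\log_2 n-O(1)$ and $O(\log^2 n)$.

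**Keywords** Discount factor · Markov decision process · Active elicitation · Smoothed analysis

## 1 Introduction

An agent's discount factor determines how it trades present reward for future reward. Tasdighi Kalat, Sankaranarayanan and Trivedi [1] proposed to measure it by experiment. An observer leaves the dynamics of a Markov decision process (MDP) alone, changes the rewards, and records the agent's optimal policy. They ask for the modification that makes the longest remaining interval of discount factors as short as possible [1, Problem 3], and they give a rule designed to cut the interval into three. This paper asks what the best modification achieves.

With $n$ states and $m$ actions, a policy carries up to $n\log_2 m$ bits. Suitable dynamics attain this order, because backward induction can fold the interval of discount factors once every two states (Example 1). The folding relies on precise relations among the transition probabilities, which the observer does not control. We therefore study dynamics that are random or slightly perturbed.

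**Rewards chosen after the noise.** Smoothed analysis usually fixes the objective before the noise is drawn. Here the observer sees the noisy dynamics first, and may use rewards of any size and precision to undo the noise. We show that this can be done, but only to a limited extent.

**The cube root.** A chain of $k$ folds involves $k^2$ couplings between states, and our design needs each of them to about $k$ bits. By forcing the actions at spare states, the observer gains about one bit of calibration per state. This suggests $k^3\approx n$. We prove that such a calibration exists, and that no design of any kind does better.

**Contributions.** Throughout, $m$ is fixed, the agent is exactly optimal, and its discount factor lies in $[1/n,1-1/n]$.

1. **A limit for all perturbed dynamics.** After a random perturbation of inverse-polynomial size, any given kernel yields $O(n^{1/3})$ bits per round with high probability (Theorem 1).
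2. **A matching design.** For small enough perturbations, an explicit kernel still yields $\Omega(n^{1/3})$ bits per round on a neighborhood of a prescribed discount factor of at least $1/2$ (Theorem 2).
3. **Random dynamics.** For a uniformly random kernel, with high probability, the observer can place $\Omega(n)$ indifference points at will. No strategy improves on the resulting rate by more than a factor $O(\log n)$ (Theorem 3).

**Organization.** Section 2 discusses related work, and Sect. 3 states the problem and the results. Section 4 derives a limit on elicitation from a condition on the dynamics, and Sect. 5 verifies that condition. Section 6 constructs the rewards.

## 2 Related work

**Discount factor elicitation.** Smallwood [2] showed that the discount factors split into finitely many optimal policy regions; see [3] for recent work on this partition. The elicitation game comes from [1], where one or two rewards change per round. Our observer may change all of them, so our limits also apply to that game. Placing many indifference points at once is the MDP form of the multiple price list [4]. Related questions are the identification of discount factors from choice probabilities [5] and the elicitation of rewards over repeated tasks [6].

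**Parametric and smoothed optimization.** Parametric linear programs can have exponentially many breakpoints [7, 8], and iterating the tent map is a standard way to produce them [9]. We claim no novelty for that device. Spielman and Teng [10] bound the expected number of breakpoints when the plane of objectives is fixed before the perturbation. Christ and Yannakakis [11] prove a $2^{\Omega(n^{1/3})}$ smoothed lower bound for policy iteration, which concerns a different quantity and a different perturbation model. We know of no earlier bound on the elicitation rate for random or perturbed dynamics beyond counting policies.

**Techniques.** Section 4 resembles a real, multi-scale form of correlated agreement for curves in coding theory [12, 13]. Reducing a growth index by subdivision is familiar from the study of nodal sets [14]. Section 5 uses the column-distance method of random matrix theory. The calibration in Sect. 6 adapts the second moment method for balancing Gaussian vectors [15, 16].

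## 3 Problem definition

The states are $1,\dots,n$, and each has $m\ge2$ actions. Constants may depend on $m$ unless they are called absolute. A *kernel* $P$ assigns a probability row vector $p_e$ to each state–action pair $e=(i,a)$. A *reward* $r$ assigns each pair a real expected reward $r_e$. Policies are deterministic and memoryless, and $P_\pi$ is the transition matrix of $\pi$. Put $I_n=[1/n,1-1/n]$.

**Definition 1 (Elicitation rate)**
The observer knows $P$ and an interval $U\subseteq I_n$ of positive length that contains the agent's discount factor $\gamma$. In each round the observer chooses a reward. The agent returns the first policy, in a fixed order, that is optimal from all states. The *consistent set* consists of the discount factors in $U$ that would have produced all responses so far. Let $\varepsilon_N$ be the infimum, over adaptive strategies, of the worst-case diameter of this set after $N$ rounds. The *elicitation rate* is
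$$R(P,U)=\limsup_{N\to\infty}\frac1N\log_2\frac1{\varepsilon_N}.$$

**Definition 2 (Random and perturbed kernels)**
The *random kernel* $D$ has independent rows, each uniform on the probability simplex. The *$\sigma$-perturbation* of a kernel $P^0$ is $(1-\sigma)P^0+\sigma D$.

### 3.1 Main results

"With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1**
*Let $P$ be the $\sigma$-perturbation of any kernel $P^0$, where $0<\sigma\le1$. With high probability, uniformly in $P^0$ and $\sigma$, every interval $U\subseteq I_n$ satisfies*
$$R(P,U)=O\big(n^{1/3}+\log n\,\log(n/\sigma)\big).$$

**Theorem 2**
*Let $n$ be large and $\exp(-n^{1/4})\le\sigma\le n^{-60}$. There is a kernel $P^0$ whose $\sigma$-perturbation $P$ has the following property. For each $\gamma_0\in[1/2,1-1/n)$, with probability at least $0.99$, some neighborhood $U$ of $\gamma_0$ satisfies $R(P,U)\ge n^{1/3}/8$.*

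In this range of $\sigma$, the largest rate that survives perturbation is therefore $\Theta(n^{1/3})$.

**Theorem 3**
*There is a constant $c_0>0$ such that the following hold with high probability, for $k=\lfloor c_0n\rfloor$.*

*(a) For any $\tau_1<\dots<\tau_k$ in the interior of $I_n$, some reward makes the optimal policy of $D$ change exactly at these points, with $k+1$ distinct policies.*

*(b) Every interval $U\subseteq I_n$ satisfies $\log_2(c_0n)\le R(D,U)=O(\log^2n)$.*

The upper bounds also hold for a finite number of rounds and for a uniformly distributed discount factor (Lemma 1).

### 3.2 Slack vectors

We write $\|\cdot\|$ for the maximum norm and its operator norm, and $\|\cdot\|_2$ for the Euclidean ones. The $j$-th largest modulus among the entries of $x$ is $x_{(j)}$. For $z\in\mathbb C$, define
$$(M(z)v)_{(i,a)}=v_i-z\,p_{(i,a)}v .$$
The *slack* of a value vector $V$ is $M(z)V-r$. The optimal value $V^*(\gamma)$ is the unique vector whose slack $x^*(\gamma)$ has minimum zero at every state. A policy is optimal exactly when it uses only pairs of zero slack. We use two standard contraction estimates [17]. First, $\|(I-zP_\pi)^{-1}\|\le1/(1-|z|)$ for $|z|<1$. Second, if the minimum slack of $V$ at every state is within $\epsilon$ of zero, then $\|V-V^*\|\le\epsilon/(1-\gamma)$.

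We also use *centering*. Subtract a fixed probability vector $\rho$ from every row of $P$, and replace $v$ by $v-\gamma(\rho v)\mathbf 1$. This changes neither $M(\gamma)v$ nor any difference $(p_e-p_f)v$.

## 4 Limits of a single observation

### 4.1 A potential for sets of discount factors

For measurable $T\subseteq I_n$, with $|T|$ its Lebesgue measure, define
$$\Phi(T)=\sup_{B\text{ an interval}}\frac{|T\cap B|}{\sqrt{|B|}}.$$
The function $\Phi$ is monotone and subadditive, and $|T|\le\Phi(T)\le\sqrt{|T|}$. Let $\mathrm{Opt}(\pi,r)$ be the set of discount factors at which $\pi$ is optimal for $r$.

**Definition 3**
A kernel is *$\lambda$-opaque* if for every reward $r$ and every measurable $T\subseteq I_n$, some policy $\pi$ satisfies $\Phi(T\cap\mathrm{Opt}(\pi,r))\ge2^{-\lambda}\Phi(T)$.

**Lemma 1**
*Let $P$ be $\lambda$-opaque and let $\gamma$ be uniform on $U$. For every strategy and every $\beta\in(0,1)$, with probability at least $1-\beta$ the consistent set after $N$ rounds has measure at least $\beta^2|U|^22^{-2\lambda N}$. In particular, $R(P,U)\le2\lambda$.*

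*Proof*
Two policies have the same value either at all discount factors or at finitely many. So the response is constant on $\mathrm{Opt}(\pi,r)$, apart from finitely many points. Applying opacity $N$ times, every set $T\subseteq U$ contains a set $T'$ on which all responses agree and $\Phi(T')\ge2^{-\lambda N}|T|$. Hence $|T'|\ge2^{-2\lambda N}|T|^2$. Take $T$ to be the set of $\gamma$ whose consistent set is smaller than claimed. Then $|T|\le\beta|U|$. □

Call a compact interval $B$ *tight* for $T$ if $\Phi(T\cap B)=|T\cap B|/\sqrt{|B|}>0$. By compactness, every compact interval $C$ with $|T\cap C|>0$ contains a tight interval $B$ with $\Phi(T\cap B)=\Phi(T\cap C)$.

**Lemma 2**
*Let $B$ be tight for $T$, and let at most $\nu$ real points be given, where $\nu\ge1$. Put $\xi=1/(17\nu^2)$, and cut $B$ into $1/\omega$ equal cells, where $\omega\le\xi$. Some cell $C$ is farther than $\xi|B|$ from all the points and satisfies $\Phi(T\cap C)\ge\frac12\sqrt\omega\,\Phi(T\cap B)$.*

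*Proof*
Let $\mu$ be the uniform distribution on $T\cap B$. Tightness gives $\mu(B')\le\sqrt{|B'|/|B|}$ for every interval $B'$. The cells within $\xi|B|$ of the given points therefore have total mass at most $\nu\sqrt{4\xi}<1/2$. So some other cell has mass at least $\omega/2$, and it satisfies the inequality. □

### 4.2 Rigid faces

A *face* $F$ is a set of pairs with at least one pair at every state. A state is *free* if $F$ has at least two pairs there, and *frozen* otherwise. Let $F^\circ$ be the set of pairs of $F$ at free states, and put $\dim F=|F|-n$.

**Definition 4**
A *codeword* of $F$ at $\gamma$ is a real vector $y=(M(\gamma)v)_F$ that vanishes outside $F^\circ$. The face is *$(s,\kappa)$-rigid* at $\gamma$ if $\|y\|\le\kappa\|y_{F\setminus J}\|$ for every codeword $y$ and every set $J$ of at most $s$ pairs.

Rigidity says that a change in the values cannot be concentrated on a few slacks. It does not involve the reward.

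Call $r$ *generic* if there is no rational $z$ and no set $E$ of $n+1$ pairs for which $r_E$ lies in the range of $M(z)_E$. Almost every reward is generic.

**Theorem 4**
*Let $F$ have a free state and be $(20s,\kappa)$-rigid at $\gamma_0\in I_n$, where $s\ge1$ is an integer and $\kappa\ge nm$. Let $r$ be generic. Let $T\subseteq I_n$ have positive measure and lie within $\kappa^{-8}$ of $\gamma_0$. Suppose that $F$ contains an optimal policy at each point of $T$. Then there is an interval $B'$ with $\Phi(T\cap B')\ge\kappa^{-O(1)}\Phi(T)$ such that some $s$ pairs of $F$ are suboptimal throughout $T\cap B'$. The constant in the exponent is absolute.*

The difficulty is that the reward can create structure at arbitrarily many scales. We control it with the following lemma, which says that the growth rate of an analytic function is shared among separated discs. Write $\|f\|_Q=\sup_Q|f|$. All discs are closed unless stated otherwise.

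**Lemma 3**
*There is an absolute constant $L_*\ge10$ with the following property. Let $L,L_1,\dots,L_8\ge L_*$, and let $t_1,\dots,t_8\in[-\frac12,\frac12]$ be pairwise at least $10^{-4}$ apart. Let $Q$ and $Q^+$ be the discs about $0$ of radii $1$ and $e^L$. Let $Q_i$ be the disc about $t_i$ of radius $e^{-L_i}/2$. If $f\not\equiv0$ is analytic near $Q^+$, then*
$$\sum_{i=1}^8\frac1{L_i}\log\frac{\|f\|_Q}{\|f\|_{Q_i}}\le\frac2L\log\frac{\|f\|_{Q^+}}{\|f\|_Q}.$$

*Proof*
Normalize so that $\|f\|_Q=|f(z_0)|=1$ with $z_0\in Q$, and put $d=L^{-1}\log\|f\|_{Q^+}$. Let $w_1,\dots,w_\nu$ be the zeros of $f$ in $|z|\le4$. Jensen's formula about $z_0$ gives $\nu\log((e^L-1)/5)\le dL$, so $\nu\le1.1d$ when $L_*$ is large.

The three circles theorem gives $|f|\le5^d$ on $|z|\le5$. So $g=f/\prod_j(z-w_j)$ satisfies $|g|\le5^d$ there, and $|g(z_0)|\ge5^{-\nu}$. Harnack's inequality for $\log(5^d/|g|)$ on $|z|<4$ yields $\log|g|\ge-O(d)$ on $Q$.

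Let $\nu_i$ count the zeros at distance less than $10^{-4}/2$ from $t_i$, so that $\sum_i\nu_i\le\nu$. Averaging $\log|f|$ over the boundary of $Q_i$ gives
$$\log\|f\|_{Q_i}\ge\log|g(t_i)|+\sum_j\log\max\{e^{-L_i}/2,\,|t_i-w_j|\}\ge-\nu_iL_i-O(d).$$
The left side of the claim is thus at most $1.1d+O(d/L_*)\le2d$. □

### 4.3 Proof of Theorem 4

We work in the MDP restricted to $F$, whose optimal slack $x^*$ agrees with the original one on $T$. Put $\Lambda=\log\kappa$ and $\varrho=\kappa^{-8}$. Let $\Omega$ be the open disc of radius $4\varrho$ about $\gamma_0$. We write $X\lesssim Y$ for $X\le\kappa^{O(1)}Y$, with an absolute constant.

**Step 1: rational approximations.** Let $\mathcal X(z)$ be the affine space of slack vectors on $F$ at $z$ that vanish outside $F^\circ$. It contains $x^*(z)$ when $z\in I_n$. Fix a policy $\pi\subseteq F$, and let $x^\pi(z)$ be the slack of its value $(I-zP_\pi)^{-1}r_\pi$. For $w$ supported on the free states, put
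$$G(z)w=\big(M(z)(I-zP_\pi)^{-1}w\big)_F.$$
Then $\mathcal X(z)=x^\pi(z)+\operatorname{Im}G(z)$ and $(G(z)w)_\pi=w$. On $\Omega$ we have $\|G\|\le4n$ and $\|G'\|\le10n^2$.

Let $J\subseteq F^\circ$ have at most $20s$ elements, and put $A=F^\circ\setminus J$. Rigidity gives $\|w\|\le\kappa\|G_A(\gamma_0)w\|$. So the pseudoinverse $H$ of $G_A(\gamma_0)$ is a left inverse with $\|H\|\le\kappa^2$. It follows that $\|HG_A(z)-I\|\le1/2$ on $\Omega$. Define
$$x^J=x^\pi-G\,(HG_A)^{-1}H\,x^\pi_A .$$
By Cramer's rule, the coordinates of $x^J$ are real rational functions of degree at most $2n^2$, and they have no poles in $\Omega$. For $x\in\mathcal X(z)$ we have $x-x^J=G(HG_A)^{-1}Hx_A$. Hence
$$\|x-x^J(z)\|\lesssim\|x_{F\setminus J}\|\qquad(x\in\mathcal X(z),\ z\in\Omega).\tag{1}$$

**Step 2: one approximation serves ten discs.** A *section* is an analytic map $x$ on $\Omega$ with $x(z)\in\mathcal X(z)$. For a disc $Q\subset\Omega$ with real center, let $x[Q]$ be the vector $(\|x_e\|_Q)_e$. Define
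$$\delta_j(Q)=\inf_{x\text{ a section}}x[Q]_{(j)}\quad(j\le2s),\qquad\Psi(Q)=\sum_{j=1}^{2s}\log\delta_j(Q).$$

These numbers are positive. Otherwise, by (1), some $x^J$ with $|J|<2s$ would vanish outside $J$ on all of $Q$. The injectivity of $G_A$ in Step 1 implies $|F|\ge n+20s$, so $|F\setminus J|>n$. This contradicts the genericity of $r$.

Choose a section $x'$ with $x'[Q]_{(2s)}\le2\delta_{2s}(Q)$, and let $J(Q)$ index the $2s-1$ largest entries of $x'[Q]$. Suppose that $J\supseteq J(Q)$ and $|J|\le20s$. Applying (1) to $x'$ gives
$$\|x^J-x^{J(Q)}\|\lesssim\delta_{2s}(Q)\quad\text{on }Q.\tag{2}$$

Now fix $j\le2s$ and choose a section $x''$ with $x''[Q]_{(j)}\le2\delta_j(Q)$. Let $J'$ consist of $J(Q)$ and the $j-1$ largest entries of $x''[Q]$. By (1) and (2), both $x''$ and $x^J$ are within $\lesssim\delta_j(Q)$ of $x^{J'}$ on $Q$. Thus $x^J[Q]_{(j)}\lesssim\delta_j(Q)$, and so
$$\Psi(Q)\le\max_{|E|=2s}\sum_{e\in E}\log\|x^J_e\|_Q\le\Psi(Q)+O(s\Lambda).\tag{3}$$
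The first inequality holds for every section. Taking $J$ to be a union of sets $J(Q)$, a single $x^J$ satisfies (3) on any ten given discs.

**Step 3: an interval of slow growth.** Let $C_*$ be a large absolute constant, fixed below. The implied constants in this step do not depend on it. Put
$$h=\lceil C_*\Lambda\rceil,\qquad\ell_j=L_*+C_*\Lambda2^{j-h}.$$
We construct tight intervals $B_0\supset\dots\supset B_h$ in $I_n$. Let $Q_j$ be the disc of radius $|B_j|$ about the midpoint of $B_j$. Let $Q_j^+$ be the concentric disc of radius $|B_{j-1}|/2$, or of radius $\varrho$ when $j=0$. Then $Q_j^+\subseteq Q_{j-1}$ for $j\ge1$. Let $e^{L_j}$ be the ratio of the two radii. We will ensure that $L_j\ge\ell_j$. Define
$$\Theta_j=\frac{\Psi(Q_j^+)-\Psi(Q_j)}{2sL_j}.$$

Since $\ell_0\le L_*+1$, subadditivity provides a tight $B_0$ within $\varrho$ of $\gamma_0$, with $L_0\ge\ell_0$ and $\Phi(T\cap B_0)\ge\Phi(T)/O(1)$. The poles of $x^{J(Q_0)}$ are at distance at least $3\varrho$ from the center of $Q_0$. So each of its coordinates grows by a factor of at most $(2e^{L_0})^{2n^2}$ from $Q_0$ to $Q_0^+$. By (3), $\Theta_0=O(\kappa^2)$.

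Given $B_j$, cut it into $\lceil2e^{\ell_{j+1}}\rceil$ cells. Apply Lemma 2 eight times with $\nu=8$, each time avoiding the midpoints of the cells already chosen. This gives eight cells pairwise at least $10^{-4}|B_j|$ apart. Each contains a tight interval $B^{(i)}$ with
$$\Phi(T\cap B^{(i)})\ge e^{-O(\ell_{j+1})}\,\Phi(T\cap B_j).$$
Define $Q^{(i)}$, $L^{(i)}\ge\ell_{j+1}$ and $\Theta^{(i)}$ as if $B^{(i)}$ were $B_{j+1}$.

Take one section $x$ that satisfies (3) on $Q_j$, $Q_j^+$ and the eight discs $Q^{(i)}$. Let $E$ index the $2s$ largest entries of $x[Q_j]$. Apply Lemma 3 to each $x_e$ with $e\in E$, after rescaling, and sum. By (3),
$$\sum_{i=1}^8\frac{\Psi(Q_j)-\Psi(Q^{(i)})-O(s\Lambda)}{L^{(i)}}\le2\,\frac{\Psi(Q_j^+)-\Psi(Q_j)+O(s\Lambda)}{L_j}.$$
Since $\Psi$ is monotone, $\sum_i\Theta^{(i)}\le2\Theta_j+O(\Lambda/\ell_j)$. Let $B_{j+1}$ be the interval with the smallest $\Theta^{(i)}$. Then
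$$\Theta_{j+1}\le\Theta_j/4+O(2^{h-j}/C_*).$$
Iterating gives $\Theta_h=O(1/C_*)$.

Write $B,Q,Q^+,L$ for the objects at level $h$, so that $L\ge C_*\Lambda$. For $C_*$ large, every section $x$ satisfying (3) on $Q^+$ obeys
$$\sum_{e\in E}\log\frac{\|x_e\|_{Q^+}}{\|x_e\|_Q}\le2s\Theta_hL+O(s\Lambda)\le\frac{sL}2,\tag{4}$$
where $E$ indexes the $2s$ largest entries of $x[Q]$. Fix such a $C_*$. Since $\sum_j\ell_j=O(C_*\Lambda)$, we have $\Phi(T)\lesssim\Phi(T\cap B)$.

**Step 4: many slacks are large.** Put $\hat x=x^{J(Q)}$. Fix $t\in B$, and put $\alpha=x^*(t)_{(s)}$. Let $J_t$ index the $s-1$ largest entries of $x^*(t)$, and let $x=x^J$ for $J=J(Q)\cup J(Q^+)\cup J_t$.

The terms in (4) are nonnegative, so at least $s$ of them are at most $L/2$. By the Schwarz lemma, each corresponding $x_e$ varies on $Q$ by at most $4e^{-L/2}\|x_e\|_Q$. Hence $|x_e(t)|\ge\delta_{2s}(Q)/2$ for these $s$ pairs. One of them lies outside $J_t$, where $x_e^*(t)\le\alpha$.

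By (1), $\|x^*(t)-x(t)\|\lesssim\alpha$. Therefore $\delta_{2s}(Q)\lesssim\alpha$. Together with (2), this gives
$$\alpha>0,\qquad\|x^*(t)-\hat x(t)\|\lesssim\alpha.\tag{5}$$

**Step 5: large slacks persist.** Let $\eta=\kappa^{-C}$ for a large absolute constant $C$. The nonzero coordinates of $\hat x$ have at most $4n^3m$ zeros and poles in total. Apply Lemma 2 to their real parts, with $1/\omega=\lceil8n^2/(\eta\xi)\rceil$. It gives a cell $B'$ with $\Phi(T)\lesssim\Phi(T\cap B')$ on which $|\hat x_e'/\hat x_e|\le4n^2/(\xi|B|)$ for each such coordinate. For all $t,t'\in B'$ and all $e$, it follows that
$$|t-t'|\le\eta,\qquad|\hat x_e(t')-\hat x_e(t)|\le\eta|\hat x_e(t)|.$$

Fix $t\in B'$, and write $x^*(t)-\hat x(t)=(M(t)v)_F$. By (5), $\|v\|\lesssim\alpha$. For $t'\in B'$, the vector $x'=\hat x(t')+(M(t')v)_F$ is a slack vector at $t'$, and
$$|x'_e-x_e^*(t)|\le\eta|\hat x_e(t)|+\eta\|v\|\le\eta x_e^*(t)+3\eta\|v\|.$$
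So the minimum of $x'$ at each state is within $3\eta\|v\|$ of zero. By contraction, $\|x'-x^*(t')\|\le6n\eta\|v\|$. Each of the $s$ largest entries of $x^*(t)$ therefore satisfies
$$x_e^*(t')\ge(1-\eta)\alpha-9n\eta\|v\|>0$$
when $C$ is large. These $s$ pairs are suboptimal throughout $T\cap B'$. □

### 4.4 From rigidity to opacity

Let $\mathcal G(\kappa)=I_n\cap(1/n+\kappa^{-8}\mathbb Z)$. This grid has at most $2\kappa^8$ points.

**Lemma 4**
*Let $0<c\le1$ be a constant and let $q_0\ge20/c$. For $q\ge q_0$, let $\kappa_q\ge nm$ satisfy $\log\kappa_q\le a\sqrt{n/q}+a'$, where $a,a'\ge0$. Suppose that for every face with $q\ge q_0$ free states and every $\gamma_0\in\mathcal G(\kappa_q)$, the policies of the face are covered by at most $\kappa_q$ subfaces that are $(cq,\kappa_q)$-rigid at $\gamma_0$. Then $P$ is $\lambda$-opaque with*
$$\lambda=O\big(q_0+a\sqrt{n/q_0}+a'\log n\big).$$

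*Proof*
First let $r$ be generic and $|T|>0$. We maintain a face $F$ that contains an optimal policy at each point of $T$, starting from the set of all pairs.

Suppose that $F$ has $q\ge q_0$ free states. By subadditivity, at the cost of a factor $\kappa_q^{O(1)}$ in $\Phi$, we may assume that $T$ lies within $\kappa_q^{-8}$ of one grid point. At a further factor $\kappa_q$, we may replace $F$ by one of the rigid subfaces. Unless this subface is a single policy, Theorem 4 removes $\lfloor cq/20\rfloor$ pairs from it, again at cost $\kappa_q^{O(1)}$.

Since $q\le\dim F\le mq$, each such phase reduces $\dim F$ by a constant factor. There are $O(\log n)$ phases, and the sum of $\sqrt{n/q}$ over them is $O(\sqrt{n/q_0})$. Once $q<q_0$, at most $m^{q_0}$ policies remain, and we choose the best one.

For an arbitrary $r$, take generic rewards $r_i\to r$, and pass to a subsequence for which the same policy $\pi$ is chosen. Suboptimality is an open condition on the reward. So $|\mathrm{Opt}(\pi,r_i)\setminus\mathrm{Opt}(\pi,r)|\to0$ by dominated convergence. The bound passes to the limit because $\Phi$ is subadditive and $\Phi\le\sqrt{|\cdot|}$. □

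## 5 Rigidity of random and perturbed dynamics

We do not show that every face is rigid, because the observer can use the frozen states to cancel noise. We show that each cancellation is costly, so that freezing a few more states restores rigidity.

### 5.1 Freezing states

Fix a face with $q$ free states and a discount factor $\gamma\in I_n$. Fix also $c\le1/8$, $\kappa\ge n^4$, and an integer $L\ge1$ with $L+1\le q/4$. To *freeze* a state is to split a face into at most $m$ subfaces, according to the action used there.

First freeze state $n$. Then repeat the following step on each subface that is not $(cq,\kappa)$-rigid at $\gamma$. Take a codeword $y=M(\gamma)v$ with $\|y\|=1$ that has at most $cq$ entries of modulus at least $1/\kappa$. Freeze the state $i$ that maximizes $\min_a|y_{(i,a)}|$, where $a$ ranges over the actions of the current face.

This maximum is at least $1/(2n)$. Indeed, $\|v\|\ge1/2$, and at a state where $|v_i|=\|v\|$ every entry of $y$ has modulus at least $(1-\gamma)\|v\|$. In particular, the chosen state is free. If no branch takes $L$ steps, we obtain a cover by at most $m^L$ rigid subfaces.

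Suppose that some branch takes $L$ steps, with codewords $y^j=M(\gamma)v^j$ and states $i_1,\dots,i_L$. We record the following *data*:

- the set $K$ of states that are free after state $n$ is frozen, and $K'=K\setminus\{i_1,\dots,i_L\}$;
- a policy $\pi$ in the last face, and a second action $\pi'(i)$ of that face at each $i\in K'$;
- the set $U_j\subseteq K$ of states at which $y^j$ has an entry of modulus at least $1/\kappa$.

Then $|U_j|\le cq$, and $U_j$ contains $i_j$ but none of $i_1,\dots,i_{j-1}$. Let $\Delta$ have rows $\Delta_i=p_{(i,\pi'(i))}-p_{(i,\pi(i))}$ for $i\in K'$. Put $R_j=K'\setminus U_j$ and $w^j=y^j_\pi$. The vector $w^j$ is supported on $K$, and
$$v^j=(I-\gamma P_\pi)^{-1}w^j,\qquad|w^j_i|\le\frac1\kappa\ \ (i\notin U_j),\qquad|\Delta_iv^j|\le\frac{2n}\kappa\ \ (i\in R_j).\tag{6}$$
The last bound holds because $\gamma\Delta_iv^j$ is the difference of two entries of $y^j$ at state $i$.

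Call a $K'\times K$ matrix $Y$ *$\epsilon$-degenerate* for these data if the following holds for every $j$. On the rows $R_j$, column $i_j$ is within Euclidean distance $\epsilon\sqrt q$ of the span of the columns in $U_j\setminus\{i_j\}$.

**Lemma 5**
*Fix the data. If $Y$ has independent entries with densities at most $\beta$, then it is $\epsilon$-degenerate with probability at most $(C_0\beta\epsilon)^{qL/2}$, where $C_0$ is absolute.*

*Proof*
We use the following theorem of Rudelson and Vershynin [18, Theorem 1.1]. If a random vector has independent coordinates with densities at most $\beta$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $(C\beta)^d$, with $C$ absolute.

We may assume that $C_0\beta\epsilon\le1$. Condition on all columns except $i_j$. The span in the $j$-th condition has codimension at least $|R_j|-|U_j|\ge q-1-L-2cq\ge q/2$. Project onto a subspace of dimension $\lceil q/2\rceil$ orthogonal to it. By the volume of the Euclidean ball, the $j$-th condition has conditional probability at most $(C_0\beta\epsilon)^{q/2}$. The later conditions do not involve column $i_j$. Removing the conditions in the order $j=1,\dots,L$ proves the bound. □

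Given $K$, there are at most $(q2^q)^L\le4^{qL}$ choices of the states $i_j$ and the sets $U_j$.

### 5.2 Proof of Theorem 1

Take $c=1/8$ and $q_0=\lceil8n^{1/3}\rceil$. For $q\ge q_0$ and a large constant $C$, put
$$L=\lceil\sqrt{n/q}\,\rceil,\qquad\log\kappa=C\big(L+\log(n/\sigma)\big).$$
Let $Y$ consist of the columns of $\Delta(I-\gamma P_\pi)^{-1}$ indexed by $K$. Then $\|Y\|\le2n$. By (6) and $|w^j_{i_j}|\ge1/(2n)$, a branch of length $L$ makes $Y$ $(8n^2/\kappa)$-degenerate.

With probability at least $1-m/n$, every entry of $D$ is at least $n^{-4}$. Call this event $\mathcal E$. Fix $\gamma$ and the data, and condition on all rows of $D$ except the rows $(i,\pi'(i))$. This determines $P_\pi$.

For $l\in K$, let $d_l$ be row $l$ minus row $n$ of $I-\gamma P_\pi$. Its entries sum to zero and have modulus at most 2. Since $n\notin K$, the restriction of $d_l(I-\gamma P_\pi)^{-1}$ to $K$ is the $l$-th unit vector.

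Add $\sum_{l\in K}\eta_{il}d_l$ to row $(i,\pi'(i))$ of $D$, where the $\eta_{il}$ are independent and uniform on $[-n^{-5}/2,n^{-5}/2]$. This moves each entry by at most $n^{-4}$. The original rows are uniform on the simplex, so the modified rows have the same density as the original rows at every point whose entries are all at least $n^{-4}$. The probability that $\mathcal E$ holds and $Y$ is degenerate is therefore at most the probability that the modified $Y$ is degenerate.

The modification adds $\sigma\eta_{il}$ to $Y_{il}$. Conditioning on $D$ and applying Lemma 5 with $\beta=n^5/\sigma$ bounds the probability by
$$\big(8C_0n^7/(\sigma\kappa)\big)^{qL/2}\le\kappa^{-qL/4}.$$

For each $q$, there are at most $(2m^2)^n\,4^{qL}\,2\kappa^8$ choices of the data and of $\gamma\in\mathcal G(\kappa)$. We have $\kappa^{qL/8}\ge e^{CqL^2/8}\ge e^{Cn/8}$, and also $\kappa^{qL/8}\ge4^{qL}\,2\kappa^8$ for large $n$. For large $C$, the union bound is therefore at most $e^{-n}$ for each $q$.

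So with high probability no branch has length $L$. Since $m^L\le\kappa$, Lemma 4 applies with $a=O(1)$ and $a'=O(\log(n/\sigma))$. It gives $\lambda=O(n^{1/3}+\log n\log(n/\sigma))$, and Lemma 1 completes the proof. □

### 5.3 The upper bound in Theorem 3

For the random kernel, the frozen states have little influence, so their actions need not enter the union bound.

Write the rows of $D$ as $\xi_e/Z_e$, where $\xi_e$ has independent standard exponential entries and $Z_e$ is their sum. Let $\Xi$ have rows $\xi_e-\mathbf 1^\top$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The kernel centered at the uniform distribution is
$$\tilde D=\operatorname{diag}(1/Z_e)\,\Xi\,\Pi.\tag{7}$$

The Bai–Yin theorem [19] concerns $p\times n$ matrices with independent, identically distributed entries of mean zero, variance one and finite fourth moment. If $p/n\to y\in(0,1)$, their extreme singular values are asymptotic to $(1\pm\sqrt y)\sqrt n$. Apply it to $\Xi^\top$. With high probability all $Z_e$ lie in $[0.9n,1.1n]$, and hence
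$$\|\tilde D\|_2\le b/\sqrt n,\qquad b=2(1+\sqrt m).\tag{8}$$

Assume (8). Let $c$ be a small constant, and take
$$L=\lceil3\log_2n\rceil,\qquad q_0=4(L+1),\qquad\kappa=\max\{n^4,m^L\}.$$
Consider a branch of length $L$. Fix $j$, drop it from the notation, and let $\tilde v=(I-\gamma\tilde D_\pi)^{-1}w$ be the centered version of $v$. By (6) and (8), for large $n$,
$$\|w\|_2\le2\sqrt{cq},\qquad\|\tilde v\|_2\le4\sqrt{cq},\qquad\|\tilde v-w\|_2\le4b\sqrt{cq/n}.$$
Two entries of $y$ at the same state thus differ by at most $(2b/\sqrt n)\|\tilde v\|_2\le8b\sqrt c\le1/2$. Since $\|y\|=1$, the choice of $i_j$ gives $|w_{i_j}|\ge1/2$.

Let $Y$ consist of the columns of $n\Delta$ indexed by $K$. Using $\Delta v=\Delta\tilde v$, $\|\Delta\|_2\le2b/\sqrt n$ and (6), we obtain
$$\|Y_{R,U}\,w_U\|_2\le\frac{2n^{5/2}}\kappa+8b^2\sqrt{cq}+\frac{2bn}\kappa\le9b^2\sqrt{cq}.$$
So $Y$ is $18b^2\sqrt c$-degenerate. This event depends neither on $\gamma$ nor on the actions outside $K'$.

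The first $n-1$ entries of a row of $nD$ have density $(n-1)!/n^{n-1}$ on a region where their sum is at most $n$. This is at most $n!\,e^n/n^n\le e\sqrt n$ times the density of independent standard exponentials. The matrix $Y$ involves at most $2q$ rows and avoids column $n$. At the cost of a factor $(e^2n)^q$, we may therefore treat its entries as independent differences of exponentials, which have density at most $1/2$.

For small $c$, Lemma 5 then gives probability at most $8^{-qL}$. There are at most $2(nm^2)^q$ choices of $K$ and of two actions at each of its states. The union bound is
$$2(nm^2)^q(e^2n)^q4^{qL}8^{-qL}\le2^{-q},$$
and its sum over $q\ge q_0$ tends to zero. Lemma 4 applies with $a=0$ and $a'=O(\log n)$. By Lemma 1, $R(D,U)=O(\log^2n)$. □

## 6 Reward tuning

The observer can *exclude* a pair by giving it a sufficiently negative reward. It is then suboptimal throughout $I_n$.

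### 6.1 Placing indifference points

We prove Theorem 3(a). Keep actions 0 and 1 at states $1,\dots,k$, and keep only action 0 elsewhere. Let $\Delta$ have rows $p_{(i,1)}-p_{(i,0)}$ for $i\le k$, and take $c_0\le1/100$.

Let $\Xi_0$ consist of the corresponding $2k$ rows of $\Xi$. With high probability, its least singular value is at least $0.85\sqrt n$ by [19]. Also $\|\Xi_0\mathbf 1\|_2/\sqrt n\le0.15\sqrt n$ with high probability, by Chebyshev's inequality. By (7), the least singular value of $\Delta$ is at least $1/(2\sqrt n)$. So there is a vector $g$ with $\Delta g=\mathbf 1$ and $\|g\|_2\le2\sqrt{kn}$.

Give reward $g_i$ to $(i,0)$ and $g_i+d_i$ to $(i,1)$, where $|d_i|\le3/2$. Let $\pi_j$ use action 1 exactly at the states $i\le j$. Under the value of $\pi_j$, the advantages of action 1 over action 0 form the vector
$$y^j(\gamma)=d+\gamma\Delta(I-\gamma\tilde D_{\pi_j})^{-1}(g+d^{\le j}),$$
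where $d^{\le j}$ keeps the first $j$ entries of $d$. Its derivative is $\Delta(I-\gamma\tilde D_{\pi_j})^{-2}(g+d^{\le j})$. By (8), this is within $(12b^2+6b)\sqrt{k/n}$ of $\mathbf 1$. For small $c_0$, all its entries lie in $[1/2,3/2]$ for $\gamma\in[0,1]$.

Choose $d_1,d_2,\dots$ in turn so that $y_j^{j-1}(\tau_j)=0$. The derivative bound ensures that $|d_j|\le3/2$. At $\tau_j$, the policies $\pi_{j-1}$ and $\pi_j$ have the same value. The function that equals $y^j$ between $\tau_j$ and $\tau_{j+1}$, with $\tau_0=0$ and $\tau_{k+1}=1$, is therefore continuous. Its $i$-th coordinate is strictly increasing and vanishes at $\tau_i$. So $\pi_j$ is the unique optimal policy on $(\tau_j,\tau_{j+1})\cap I_n$.

This proves (a). Equally spaced thresholds shrink the current interval by a factor $k+1$ in each round, which gives the lower bound in (b). □

### 6.2 A kernel that can be calibrated

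We turn to Theorem 2. Put
$$k=\lfloor n^{1/3}/7\rfloor,\qquad h=200k^2,\qquad h_0=\lceil\log_2(1/\sigma)\rceil,\qquad\nu=\sigma^{1/3}.$$
The construction uses the following states, which number at most $n$ when $n$ is large:

- a reference state $o$, and states $u_0,\dots,u_k$ and $v_0,\dots,v_k$;
- *coarse switches* $(i,j,l)$, for $1\le i,j\le k$ and $1\le l\le h_0$;
- *fine switches* $(j,l)$, for $1\le j\le k$ and $1\le l\le h$.

Let $\mathbf 1_x$ be the unit row vector at $x$, and put $\langle x\rangle=\mathbf 1_x-\mathbf 1_o$. Let $\rho$ be the average of $\mathbf 1_o$ and the uniform distribution. Each row of $P^0$ is $\rho$ plus the vector in the table, where $1\le i\le k$. All other rows equal $\rho$.

| State and action | Row minus $\rho$ |
|---|---|
| $u_i$, action 0 | $\frac14\langle u_{i-1}\rangle$ |
| $u_i$, action 1 | $\frac14\langle v_{i-1}\rangle+\nu\sum_{j,l}\langle(i,j,l)\rangle$ |
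| $v_i$, action 0 | $\frac18(\langle u_{i-1}\rangle+\langle v_{i-1}\rangle)$ |
| coarse switch $(i,j,l)$, two actions $\pm$ | $\pm\nu2^{-l}\langle u_j\rangle$ |
| fine switch $(j,l)$, two actions $\pm$ | $\pm n^{-2}\langle u_j\rangle$ |

These rows are probability vectors. A *setting* is a policy $\pi$ that chooses a sign at each switch and action 0 elsewhere. Let $\Delta$ have rows $p_{(u_i,1)}-p_{(u_i,0)}$. Put
$$\Gamma^\pi=\big(I-\gamma(P_\pi-\mathbf 1\rho)\big)^{-1},\qquad\hat W=\gamma\Delta\Gamma^\pi,$$
and let $W$ consist of the columns $u_1,\dots,u_k$ of $\hat W$. The unperturbed matrix $P^0_\pi-\mathbf 1\rho$ has norm at most $1/2$. So the perturbation changes $\Gamma^\pi$, $\Delta$ and $W$ by $O(\sigma)$.

Exclude all pairs except those of $\pi$ and the pairs $(u_i,1)$. Give reward $g_x$ to $(x,\pi(x))$ and $g_{u_i}+d_i$ to $(u_i,1)$. Let $y_i$ be the advantage of action 1 over action 0 at $u_i$ under the optimal value, and let $y^+$ be the positive part of $y$. The Bellman equation gives
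$$y=d+\hat Wg+Wy^+.\tag{9}$$

We first compute $W$ for the unperturbed kernel at $\gamma=\gamma_0$. Let $\phi(x)$ be row $x$ of $\Gamma^\pi$, restricted to the columns $u_1,\dots,u_k$. Then $\phi(o)=\phi(u_0)=\phi(v_0)=0$, and
$$\phi(u_i)=\mathbf 1_i+\tfrac\gamma4\phi(u_{i-1}),\qquad\phi(v_i)=\tfrac\gamma8\big(\phi(u_{i-1})+\phi(v_{i-1})\big).$$
The matrix $\Gamma_0$ with rows $\phi(u_1),\dots,\phi(u_k)$ is independent of $\pi$ and satisfies $\|\Gamma_0-I\|\le1/3$. The unperturbed value of $W$ is
$$W^0(\pi)=W^*+\gamma^2\nu^2Z\,\Gamma_0,\qquad Z_{ij}=\sum_{l=1}^{h_0}\pm2^{-l},\tag{10}$$
where the signs are those of the coarse switches. The rows of $W^*$ are $W_i^*=\frac\gamma4(\phi(v_{i-1})-\phi(u_{i-1}))$. With $\alpha=\gamma_0/8\in[\frac1{16},\frac18]$, they satisfy
$$W_1^*=0,\qquad W_{i+1}^*=\alpha(W_i^*-2\cdot\mathbf 1_i),\qquad\|W^*\|\le2/7.\tag{11}$$

Put $\theta=128^{-k}$.

**Lemma 6 (Folding)**
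*Suppose that some setting satisfies $\|W(\gamma_0)-W^*\|\le\theta$. Then $R(P,U)\ge k-2$ for some neighborhood $U$ of $\gamma_0$.*

*Proof*
Put $s_i=(\alpha/2)^{i-1}$. For $t\in[-1,1]$, define the affine vector $a(t)$ by $a_1=t$ and $a_{i+1}=\alpha(s_i/2+a_i)$. Then $\|a(t)\|\le1$.

The columns $v_0,\dots,v_{k-1}$ of $\Delta$ form the matrix $I/4+O(\sigma)$. So $\hat W'(\gamma_0)=\Delta(\Gamma^\pi)^2$ has rank $k$, and we can choose $g_0$ with $\hat W'(\gamma_0)g_0=a(1)-a(0)$.

Given an interval $[\gamma_1-\eta,\gamma_1+\eta]\subseteq U$, take $g=g_0/\eta$ and $d=a(0)-\hat W(\gamma_1)g$. At $\gamma=\gamma_1+\eta t$ we have $d+\hat Wg=a(t)+o(1)$, uniformly as $U$ shrinks. For small $U$, (9) and (11) give $\|y\|\le2$ and
$$\|y-a(t)-W^*y^+\|\le3\theta.$$
By the recursions for $a$ and $W^*$, the number $y_{i+1}$ is within $4\theta$ of $s_{i+1}-\alpha|y_i|$. Put $z_i=y_i/s_i$. Since $s_i\ge32^{1-k}$,
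$$|z_1-t|\le4^{-k},\qquad\big|z_{i+1}-(1-2|z_i|)\big|\le4^{-k}.$$
By induction, $|z_i|\le1+(2^i-1)4^{-k}\le2$.

Suppose that $t$ and $t'$ produce the same response. Then $z_i$ and $z_i'$ have weakly the same sign for every $i$. Hence $|z_{i+1}-z'_{i+1}|\ge2|z_i-z_i'|-2\cdot4^{-k}$, and so
$$2\ge|z_k-z_k'|\ge2^{k-1}\big(|t-t'|-4^{1-k}\big).$$
Thus $|t-t'|\le2^{3-k}$. Each round shrinks the interval by a factor of at least $2^{k-2}$. □

**Example 1**
Without noise, delete the switches and take $k=\lfloor(n-3)/2\rfloor$. Then $W(\gamma_0)=W^*$, and Lemma 6 gives $n/2-O(1)$ bits per round near $\gamma_0$. By Theorem 1, an inverse-polynomial perturbation reduces this rate to $O(n^{1/3})$ with high probability.

### 6.3 Cancelling the noise

Theorem 2 follows from Lemma 6 and the next lemma, since $k-2\ge n^{1/3}/8$ for large $n$.

**Lemma 7 (Calibration)**
*With probability at least $e^{-1/200}-o(1)$, some setting satisfies $\|W(\gamma_0)-W^*\|\le\theta$.*

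*Proof*
Throughout, $\gamma=\gamma_0$.

*Coarse calibration.* Put $E(\pi)=W(\pi)-W^0(\pi)$, so that $\|E(\pi)\|=O(\sigma)$. Let $\pi$ and $\pi'$ differ only at coarse switches. The resolvent identity gives
$$\hat W(\pi')-\hat W(\pi)=\gamma^2\,\Delta\Gamma^\pi\cdot(P_{\pi'}-P_\pi)\Gamma^{\pi'}.$$
Only the coarse columns of the first factor and the coarse rows of the second contribute. Without noise, these have norms at most $n\nu$ and $O(\nu)$. The noise changes each by $O(\sigma)$. Hence $\|E(\pi')-E(\pi)\|=O(n\nu\sigma)$.

Fix a vector $\epsilon=(\epsilon_{jl})$ of fine signs, and let $\pi$ be any setting with these signs. The entries of $-E(\pi)\Gamma_0^{-1}/(\gamma\nu)^2$ are $O(\sigma^{1/3})$. Each $Z_{ij}$ in (10) can independently take any odd multiple of $2^{-h_0}$ in $(-1,1)$, so we can match these entries to within $\sigma$. We obtain a setting $\pi_\epsilon$, depending on $D$, with
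$$\|W(\pi_\epsilon)-W^*\|=O(n\sigma^{4/3}).\tag{12}$$

*A Gaussian component of the noise.* Add
$$\zeta_i=n^{-4}\sum_{j,l}g_{ijl}\,\langle(j,l)\rangle$$
to row $(u_i,1)$ of $D$, where the $g_{ijl}$ are independent standard Gaussians. Shifting a uniform point of the simplex by a zero-sum vector $\zeta$ changes its law by at most $n\|\zeta\|_1$ in total variation. The total change is thus at most $2kn^{-2}=o(1)$. So it suffices to prove the lemma for the modified rows.

Condition on $D$, and keep the settings $\pi_\epsilon$ chosen above. The matrices $\Gamma^\pi$ do not involve the modified rows, so $W$ changes by the columns $u_1,\dots,u_k$ of $\gamma\sigma\zeta\Gamma^\pi$. On these columns,
$$\langle(j,l)\rangle\Gamma^{\pi_\epsilon}=\gamma n^{-2}\epsilon_{jl}\,\phi(u_j)+O(\sigma).$$
Using the modified $W$, define
$$X(\epsilon)=\frac{(W(\pi_\epsilon)-W^*)\,\Gamma_0^{-1}}{\gamma^2\sigma n^{-6}\sqrt h}.$$
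By (12) and $\sigma\le n^{-60}$, the entry $X_{ij}(\epsilon)$ is the sum of three terms: $h^{-1/2}\sum_l\epsilon_{jl}g_{ijl}$, a constant of size $O(n^{-13})$, and a linear form in $g$ of standard deviation $O(\sigma n^3)$.

Let $\mathcal A_\epsilon$ be the event that all $|X_{ij}(\epsilon)|\le\theta$. It implies $\|W(\pi_\epsilon)-W^*\|\le\theta$.

*Second moment.* For two sign vectors, put $c_j=h^{-1}\sum_l\epsilon_{jl}\epsilon'_{jl}$. Consider all entries of $X(\epsilon)$, together with the entries of $X(\epsilon')$ in the columns where $|c_j|<1$. They form a Gaussian vector of dimension at most $2k^2\le n$. Its means are $O(n^{-13})$.

Its covariance matrix is entrywise within $O(n^{-13})$ of a block diagonal matrix with blocks $(1)$ and $\left(\begin{smallmatrix}1&c_j\\c_j&1\end{smallmatrix}\right)$. The least eigenvalue of that matrix is at least $2/h\ge1/n$. On the cube of radius $\theta$, the density is therefore $1+o(1)$ times the density at zero of the centered Gaussian with the block covariance. This holds uniformly in $D$, $\epsilon$ and $\epsilon'$. With $p=2\theta/\sqrt{2\pi}$, we obtain
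$$\Pr(\mathcal A_\epsilon)=(1+o(1))\,p^{k^2},\qquad\Pr(\mathcal A_\epsilon\cap\mathcal A_{\epsilon'})\le(1+o(1))\,p^{2k^2}\prod_{j=1}^kf(c_j),$$
where $f(c)=(1-c^2)^{-k/2}$ for $|c|<1$ and $f(\pm1)=p^{-k}$.

For uniformly random $\epsilon$ and $\epsilon'$, the $c_j$ are independent averages of $h$ random signs. If $|c_j|\le1/2$, then $f(c_j)\le e^{kc_j^2}$. The sub-Gaussian bound gives $\mathbb E\,e^{kc_j^2}\le(1-2k/h)^{-1/2}$. The event $|c_j|>1/2$ has probability at most $2e^{-h/8}=2e^{-25k^2}$, and $f(c_j)\le e^{10k^2}$ always. Hence
$$\mathbb E\prod_{j=1}^kf(c_j)\le\Big(\big(1-\tfrac1{100k}\big)^{-1/2}+2e^{-15k^2}\Big)^k=e^{1/200}+o(1).$$
Let $Y$ count the events $\mathcal A_\epsilon$ that occur. Then $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-1/200}-o(1)$. □

## 7 Conclusion

We have bounded the rate at which any reward design can elicit a discount factor in $[1/n,1-1/n]$ from an exactly optimal agent with a fixed number of actions. The largest rate is of order $n$ for exact dynamics, and of order $n^{1/3}$ after a sufficiently small inverse-polynomial perturbation. For uniformly random dynamics it is polylogarithmic, and placing equally spaced indifference points is optimal up to a factor $O(\log n)$.

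Several questions remain open. For random dynamics we have not closed the gap between $\log n$ and $\log^2n$. The design in Theorem 2 is local, and we prove only that the calibrating setting exists, without an efficient way to find it. Finally, our perturbation gives every transition positive probability. It would be useful to know the rate when only the nonzero probabilities are perturbed, as in [11].
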